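\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Phibf}{\bm{\Phi}}
\newcommand{\Psibf}{\bm{\Psi}}
\newcommand{\Sigmabf}{\bm{\Sigma}}
\newcommand{\F}{\textup{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\JLT}{\operatorname{JLT}}
\newcommand{\sch}[1]{|\!|\!|#1|\!|\!|}

\title{Guarantees for Tensor Sketches on Arbitrary Inputs\\ Using Only Kronecker Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

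\begin{abstract}
Malik and Becker [arXiv:1911.08424] proved guarantees for the Kronecker fast Johnson--Lindenstrauss transform which are restricted to inputs with Kronecker structure. We show that restricted guarantees of this kind imply unrestricted ones for linear sketches that begin by mixing each mode with a Gaussian matrix. First, for every such sketch and every order $P$, Kronecker vectors are exactly the worst case: they maximize the expectation of every convex function of the distortion. Second, a normalized sketch is a $(1\pm\varepsilon)$ embedding for arbitrary $R$-dimensional subspaces as soon as it stretches $P$ fixed Khatri--Rao matrices with $\tilde O(PR/\varepsilon^2)$ columns by at most a constant, measured in a moment of logarithmic order. The second result assumes that the sketch has nonnegative mixed moments, as the standard tensor sketches do. Without this assumption it holds with $P-1$ further logarithmic factors. We also show that fast rotations can take the place of the Gaussian matrices.
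\end{abstract}

\section{Introduction}

A sketch is a random matrix which shortens vectors and nearly preserves their lengths. The two standard guarantees can be required on all vectors or only on a given class.

\begin{definition}[Embedding guarantees \cite{woodruff,malik}]
Let $\mathcal Z\subseteq\Rb^I$. A random matrix $\Psibf\in\Rb^{J\times I}$ is a \emph{Johnson--Lindenstrauss transform}, or $\JLT(\varepsilon,\delta,N)$, on $\mathcal Z$ if, given any $N$ points of $\mathcal Z$, it preserves all their squared distances within a factor $1\pm\varepsilon$ with probability at least $1-\delta$. It is an $(\varepsilon,\delta)$ \emph{oblivious subspace embedding} for $I\times R$ matrices with columns in $\mathcal Z$ if, given any such matrix $\m X$, with probability at least $1-\delta$,
\[
(\forall \m z\in\Rb^R)\qquad \bigl|\|\Psibf\m X\m z\|_2^2-\|\m X\m z\|_2^2\bigr|\le\varepsilon\|\m X\m z\|_2^2 .
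\]
\end{definition}

For tensors the natural class consists of the Kronecker vectors $\m y^{(1)}\otimes\cdots\otimes\m y^{(P)}$. Many sketches are designed to be fast on them. Examples are the Kronecker fast Johnson--Lindenstrauss transform (KFJLT) \cite{battaglino,jin}, TensorSketch \cite{pham}, the tensor random projection (TRP) \cite{sun}, and sketches shaped as trees or tensor trains \cite{ahle,rakhshan,cazeaux}. These sketches are also easiest to analyze on Kronecker vectors, because the calculation splits over the modes.

Malik and Becker \cite{malik} used this to give a short analysis of the KFJLT on Kronecker vectors and on matrices with Kronecker columns. They pointed out the restriction as a limitation of their result compared with that of Jin, Kolda and Ward \cite{jin}. Experiments in \cite{jin,malik,cazeaux}, however, suggest that Kronecker inputs are harder to embed than unstructured ones. This raises the question of whether a guarantee on Kronecker inputs already contains a guarantee on all inputs.

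It does not if the sketch is used as it stands. Let $\m w=I^{-1/2}\sum_{i=1}^I\m e_i\otimes\m e_i$. The projection onto $\m w^\perp$ changes squared lengths in the span of any $R$ Kronecker vectors by a fraction at most $R/I$, yet it sends $\m w$ to zero.

In this paper, we show that the answer is yes once each mode is mixed. We consider sketches $\Psibf=\m S\Phibf$, where $\Phibf$ is a Kronecker product of Gaussian matrices and $\m S$ is any independent random matrix. The rows of $\m S$ need not be independent, and $\m S$ need not have tensor structure. We prove three results.
\begin{itemize}
\item Kronecker vectors maximize the expectation of every convex function of the distortion (Theorem~\ref{thm:convex}). Consequently, a JLT on Kronecker vectors is a JLT on all vectors (Theorem~\ref{thm:jlt}).
\item The subspace embedding property for arbitrary matrices follows from a normalization and a one-sided bound on $P$ fixed matrices with Kronecker columns (Theorem~\ref{thm:ose}). Only moments of logarithmic order are needed. If $\m S$ has nonnegative mixed moments, the loss in subspace dimension at constant accuracy is $P$ times a squared logarithm. For other $\m S$, our bound loses $P-1$ further logarithms.
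\item After padding with zeros, fast rotations can replace the Gaussian matrices (Theorem~\ref{thm:fast}).
\end{itemize}
The test matrices in the second result vary in one mode only. This is the case in which the coherence and sampling argument of \cite{malik}, whose general bound grows like $R^{P+1}$, can be made linear in $R$. Section~\ref{sec:tree} illustrates how this argument, used only at order two, then yields subspace embeddings at every order.

\section{Other Related Work}

The extremal role of Kronecker vectors is known in special cases. The tensor Khintchine inequality of Ahle et al.\ \cite[Lemma~19]{ahle} bounds the moments of a single Kronecker row by an induction over the modes. Related calculations appear in work on trace estimation \cite{bujanovic,meyer} and on subspace injections \cite{camano}. Cazeaux, Dupuy and Figueroa Justiniano \cite{cazeaux} show that the variance parameter of their tensor-train sketch is largest on subspaces containing a Kronecker vector. Theorem~\ref{thm:convex} also proceeds one mode at a time, but it covers every $\m S$ and every convex function.

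The closest general reduction that we know of starts from the restricted isometry property. Krahmer and Ward \cite{krahmer} showed that random column signs turn a restricted isometry into a JLT, and \cite{jin,bamberger} extend this to Kronecker products of signs. The required sparsity level grows like $\log^P N$. Passing to subspaces by a net therefore costs $R^P$.

Bounds that are nearly linear in $R$ have been proved separately for particular sketches. For Khatri--Rao sketches of fixed order, see Saibaba, Verma and Ballard \cite{saibaba} and Beretta and Musco \cite{beretta}. For high order, Ahle et al.\ \cite[Theorem~3]{ahle} analyze a binary tree of fast sketches of width $\tilde O(P^4R/\varepsilon^2)$. Gaussian tensor trains are treated in \cite{cazeaux}, and Ma and Solomonik \cite{ma} give a sufficient condition for a Gaussian tensor network to be a JLT. These proofs use independence of the rows or the shape of the network. Ours use neither.

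Our analytic tools are standard. Iterating the noncommutative Khintchine inequality goes back to Haagerup and Pisier \cite{haagerup}; see also \cite{bandeira}. Iterating it over all modes would cost a factor exponential in $P$. We apply it only twice and handle the other modes by a comparison with Kronecker inputs (Lemma~\ref{lem:key}). Comparing Gaussian and orthogonal matrices through a matrix factorization is also a known idea \cite{tropp}. Products of random plane rotations were analyzed as a fast JLT in \cite{jain}.

\section{Preliminaries}

Matrices and vectors are bold, so $\m I$ is the identity and $I$ is a number. We write $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_\F$. For a random matrix or scalar $\m A$ with singular values $\sigma_i(\m A)$, let
\[
\|\m A\|_{L_q}=\bigl(\Eb\|\m A\|_2^q\bigr)^{1/q},\qquad
\sch{\m A}_q=\Bigl(\Eb\sum_i\sigma_i(\m A)^q\Bigr)^{1/q}.
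\]
If $\m A$ has rank at most $R$, then $\|\m A\|_{L_q}\le\sch{\m A}_q\le R^{1/q}\|\m A\|_{L_q}$. The matrices $\row_a(\m A_a)$ and $\col_a(\m A_a)$ place the blocks $\m A_a$ side by side and on top of one another, respectively. The letters $C$ and $c$ denote positive absolute constants which may change between occurrences. Throughout, $\varepsilon,\delta\in(0,1)$.

\begin{definition}[Mixed sketch]
Let $\m G^{(p)}\in\Rb^{K_p\times I_p}$, $p\in[P]$, have independent standard normal entries. Put $\tilde I=\prod_pI_p$, $\tilde K=\prod_pK_p$ and
\[
\Phibf=\tilde K^{-1/2}\,\m G^{(1)}\otimes\cdots\otimes\m G^{(P)}.
\]
A \emph{mixed sketch} is a matrix $\Psibf=\m S\Phibf$, where $\m S\in\Rb^{J\times\tilde K}$ is independent of the $\m G^{(p)}$. We write $\m M=\tilde K^{-1/2}\m S$.
\end{definition}

The Gaussian TRP and Gaussian tensor-train sketches already have this form: $\m G^{(p)}$ collects the cores attached to mode $p$, and $\m S$ performs the contractions. Any other sketch can be used as $\m S$. Increasing $I_p$ only appends columns to $\m G^{(p)}$, so we may take the $I_p$ as large as needed when testing a mixed sketch.

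\begin{definition}[Fiber matrix]
A \emph{fiber matrix} in mode $p$ with $L$ columns is a matrix
\[
\m Y=\m y^{(1)}\otimes\cdots\otimes\m y^{(p-1)}\otimes\m V\otimes\m y^{(p+1)}\otimes\cdots\otimes\m y^{(P)},
\]
where the $\m y^{(p')}$ are unit vectors and $\m V$ has $L$ orthonormal columns.
\end{definition}

The columns of $\m Y$ are Kronecker vectors, so $\m Y$ is a Khatri--Rao product. By rotation invariance, the distribution of $\Psibf\m Y$ depends only on $p$ and $L$. Likewise, $\Psibf\m y$ has the same distribution for all unit Kronecker vectors $\m y$.

\begin{definition}[Nonnegative moments]
A random matrix has \emph{nonnegative moments} if every product of its entries, with repetitions allowed, has nonnegative expectation.
\end{definition}

This holds for matrices with nonnegative entries, such as sampling and hashing matrices, and for matrices with independent Gaussian or Rademacher entries. It holds for independently and uniformly sampled rows of the Walsh--Hadamard matrix, since a product of Walsh functions has mean $0$ or $1$. It is preserved by sums, products, Kronecker products and stacking of independent matrices. Hence it holds for the Hadamard-based KFJLT, TensorSketch and Gaussian tensor networks, and for trees built from them.

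We use the following known inequalities.

\begin{lemma}\label{lem:tools}
Let $\m g,\m g'$ be independent standard Gaussian vectors and let $q\ge2$.
\begin{enumerate}
\item[(i)] (Maurey--Pisier \cite[Theorem~2.2]{pisier86}.) If $F$ is a matrix-valued polynomial and $DF(\m g)[\m g']$ is its derivative at $\m g$ in the direction $\m g'$, then
$\sch{F(\m g)-\Eb F(\m g)}_q\le\frac\pi2\sch{DF(\m g)[\m g']}_q$.
\item[(ii)] (Noncommutative Khintchine \cite[Section~9.8]{pisier03}.) If the matrices $\m A_a$ are independent of $\m g$, then
\[
\sch{\textstyle\sum_ag_a\m A_a}_q\le C\sqrt q\,\bigl(\sch{\row_a(\m A_a)}_q+\sch{\col_a(\m A_a)}_q\bigr).
\]
\item[(iii)] (Hypercontractivity \cite[Chapter~5]{janson}.) A polynomial $W$ of degree $d$ in $\m g$ satisfies $\|W\|_{L_4}\le3^{d/2}\|W\|_{L_2}$.
\item[(iv)] (Uniform smoothness \cite{rio}.) If $V,W$ are random scalars with $\Eb[W\mid V]=0$, then $\|V+W\|_{L_q}^2\le\|V\|_{L_q}^2+(q-1)\|W\|_{L_q}^2$.
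\end{enumerate}
\end{lemma}

For a unit Kronecker vector $\m y$, the variable $\|\Phibf\m y\|_2^2$ is distributed as $\xi$ in the next lemma.

\begin{lemma}\label{lem:chi}
Let $\xi=\prod_p(\chi^2_{K_p}/K_p)$ with independent factors, and let $K=\min_pK_p$. Then $\|\xi\|_{L_q}\le e^{Pq/K}$ for integers $q\ge1$. If $K\ge CP\varepsilon^{-2}\ln(2/\delta)$, then $\Pb(|\xi-1|>\varepsilon)\le\delta$.
\end{lemma}
\begin{proof}
For a positive integer $t$ we have $\Eb(\chi_K^2/K)^t=\prod_{j=0}^{t-1}(1+2j/K)\le e^{t^2/K}$, which gives the first claim. If $t\le K/4$, then also $\Eb(\chi_K^2/K)^{-t}=\prod_{j=1}^t(1-2j/K)^{-1}\le e^{4t^2/K}$. Take $t=\lceil4\varepsilon^{-1}\ln(2/\delta)\rceil$, so that $K\ge16Pt/\varepsilon$. Markov's inequality gives $\Pb(|\ln\xi|>\varepsilon/2)\le2e^{4Pt^2/K-t\varepsilon/2}\le\delta$.
\end{proof}

\section{Main Results}

We begin with a single vector. Theorem~\ref{thm:convex} has no constant and no condition on the dimensions.

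\begin{theorem}\label{thm:convex}
Let $\Psibf$ be a mixed sketch, let $\m x\in\Rb^{\tilde I}$ be any unit vector, and let $\m y$ be a unit Kronecker vector. For every convex $f:[0,\infty)\to[0,\infty)$,
\[
\Eb f\bigl(\|\Psibf\m x\|_2^2\bigr)\le\Eb f\bigl(\|\Psibf\m y\|_2^2\bigr).
\]
\end{theorem}
\begin{proof}
Denote the left side by $F(\m x)$ and fix a mode $p$. Write $\m x=\sum_ic_i\m x_i$, where $\m x_i$ is a unit vector supported on the entries whose $p$th index is $i$. Zero slices are omitted, and $\sum_ic_i^2=1$.

Condition on $\m S$ and on all Gaussian factors except $\m G^{(p)}$. Then $\Psibf\m x_i=\m A_i\m G^{(p)}_{:i}$ for fixed matrices $\m A_i\in\Rb^{J\times K_p}$. The columns of $\m G^{(p)}$ are independent. Hence $\Psibf\m x$ is a centered Gaussian vector with covariance $\sum_ic_i^2\Sigmabf_i$, where $\Sigmabf_i=\m A_i\m A_i^\top$ is the covariance of $\Psibf\m x_i$.

The squared length of a centered Gaussian vector with covariance $\Sigmabf$ is distributed as $\m h^\top\Sigmabf\m h$, where $\m h\in\Rb^J$ is standard Gaussian. This expression is linear in $\Sigmabf$, so
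\[
\Eb_{\m h}f\Bigl(\sum_ic_i^2\,\m h^\top\Sigmabf_i\m h\Bigr)\le\sum_ic_i^2\,\Eb_{\m h}f\bigl(\m h^\top\Sigmabf_i\m h\bigr).
\]
Removing the conditioning gives $F(\m x)\le\sum_ic_i^2F(\m x_i)$. Apply this for $p=1,\dots,P$ in turn, each time to all slices obtained so far. This bounds $F(\m x)$ by an average of values of $F$ at signed standard basis vectors. Each of these values equals $F(\m y)$.
\end{proof}

Taking $f(t)=|t-1|^q$ transfers every moment bound from Kronecker vectors to all vectors. The next theorem needs only a bound on the failure probability. Since $\m 0$ is a Kronecker vector, its hypothesis holds whenever $\Psibf$ is a $\JLT(\varepsilon,\delta,2)$ on Kronecker vectors.

\begin{theorem}\label{thm:jlt}
Let $\Psibf$ be a mixed sketch with $\Pb(|\|\Psibf\m y\|_2^2-1|>\varepsilon)\le\delta$ for a unit Kronecker vector $\m y$. Then, for every $N$, it is a $\JLT(2\varepsilon,\,9^PN^2\sqrt\delta,\,N)$ on $\Rb^{\tilde I}$.
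\end{theorem}
\begin{proof}
Condition on $\m S$. Put $W=\|\Psibf\m y\|_2^2-1$ and $\delta_{\m S}=\Pb(|W|>\varepsilon\mid\m S)$. Since $W$ is a Gaussian polynomial of degree at most $2P$, Cauchy--Schwarz and Lemma~\ref{lem:tools}(iii) give
\[
\Eb W^2\le\varepsilon^2+9^P\sqrt{\delta_{\m S}}\;\Eb W^2 .
\]
Suppose that $9^P\sqrt{\delta_{\m S}}\le1/2$. Then $\Eb W^2\le2\varepsilon^2$, and so $\Eb(|W|-\varepsilon)_+\le\varepsilon\sqrt{2\delta_{\m S}}$. Theorem~\ref{thm:convex} with $f(t)=(|t-1|-\varepsilon)_+$ and Markov's inequality show that every unit vector $\m x$ satisfies
\[
\Pb\bigl(|\|\Psibf\m x\|_2^2-1|>2\varepsilon\mid\m S\bigr)\le2\cdot9^P\sqrt{\delta_{\m S}} .
\]
If $9^P\sqrt{\delta_{\m S}}>1/2$, this bound is trivial. Now use $\Eb\sqrt{\delta_{\m S}}\le\sqrt\delta$ and take a union bound over fewer than $N^2/2$ differences.
\end{proof}

The factor $9^P$ adds only $O(P)$ to the required value of $\ln(1/\delta)$. Section~\ref{sec:limits} shows that a factor exponential in $P$ is necessary here.

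There are two usual ways to pass from one vector to a subspace. A net needs $\ln(1/\delta)$ of order $R$, which costs $R^P$ rows for heavy-tailed sketches such as the TRP. A union bound over pairs of basis vectors needs accuracy $\varepsilon/R$, which costs $R^2$ rows. The next lemma lets us avoid both.

Fix an even integer $q\ge2$, assume that $\|\m S\|_\F^2$ has a finite $q$th moment, and put
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}1&\text{if $\m S$ has nonnegative moments},\\ q^{P-1}&\text{otherwise}.\end{cases}
\end{equation}
With standard Gaussian vectors $\m g^{(p')}\in\Rb^{K_{p'}}$, independent of each other and of $\m S$, define
\[
\m N^{(p)}=\m M\bigl(\m g^{(1)}\otimes\cdots\otimes\m g^{(p-1)}\otimes\m I\otimes\m g^{(p+1)}\otimes\cdots\otimes\m g^{(P)}\bigr),\qquad
\nu_p=\sch{\m N^{(p)}}_{2q}^2 .
\]
The number $\nu_p$ involves only the action of $\m S$ on Kronecker vectors.

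Let $\m U\in\Rb^{\tilde I\times R}$ be any matrix with orthonormal columns, and let $\m X=\Psibf\m U$. Since $\m X$ is linear in $\m G^{(p)}$, we can write
\begin{equation}\label{eq:linear}
\m X=\sum_{a\in[K_p]\times[I_p]}\m G^{(p)}_a\,\m X^{(p)}_a ,
\end{equation}
where the $J\times R$ matrices $\m X^{(p)}_a$ do not depend on $\m G^{(p)}$. Let $\m B^{(p)}$ and $\tilde{\m B}^{(p)}$ be the symmetric block matrices whose $(a,b)$ blocks are $\m X_a^{(p)\top}\m X^{(p)}_b$ and $\m X_b^{(p)\top}\m X^{(p)}_a$, respectively.

\begin{lemma}\label{lem:key}
For every $p\in[P]$, both $\sch{\m B^{(p)}}_q$ and $\sch{\tilde{\m B}^{(p)}}_q$ are at most $\gamma R\nu_p$.
\end{lemma}
\begin{proof}
Take $p=1$ and drop the superscript. Since $q$ is even, we must bound $\Eb\tr\m B^q$ and $\Eb\tr\tilde{\m B}^q$. Regard $\m M$ and $\m U$ as tensors with $P+1$ indices. Then
\begin{equation}\label{eq:entry}
(\m X_{(k_1,i_1)})_{jr}=\sum_{k_2,\dots,k_P}\;\sum_{i_2,\dots,i_P}
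\m M_{jk_1\cdots k_P}\,\m U_{i_1\cdots i_Pr}\prod_{p=2}^P\m G^{(p)}_{k_pi_p}.
\end{equation}
Each of the two traces is a sum of products of $2q$ such entries, which we place in positions $1,\dots,2q$, numbered cyclically. Say that an index \emph{follows} a pairing of the positions if it takes equal values in paired positions. In both traces, $j$ follows $\sigma=\{\{2s-1,2s\}:s\in[q]\}$, and $k_1,i_1$ follow $\tau=\{\{2s,2s+1\}:s\in[q]\}$. The index $r$ follows a pairing $\tau'$, which is $\tau$ for $\m B$ and $\{\{2s-1,2s+2\}:s\in[q]\}$ for $\tilde{\m B}$.

Substitute \eqref{eq:entry}. By Wick's formula, the expectation of a product of $2q$ entries of $\m G^{(p)}$ is the number of pairings $\pi_p$ that both $k_p$ and $i_p$ follow. Once $\pi=(\pi_2,\dots,\pi_P)$ is fixed, no constraint links an index of $\m M$ to an index of $\m U$. The expected trace therefore equals
\begin{equation}\label{eq:wick}
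\sum_\pi\alpha_\pi\beta_\pi .
\end{equation}
Here $\alpha_\pi$ is the expected sum of the products of $2q$ entries of $\m M$ in which $j,k_1,k_2,\dots,k_P$ follow $\sigma,\tau,\pi_2,\dots,\pi_P$. Likewise, $\beta_\pi$ is the sum of the products of $2q$ entries of $\m U$ in which $i_1,i_2,\dots,i_P,r$ follow $\tau,\pi_2,\dots,\pi_P,\tau'$.

In $\beta_\pi$, every summation index is shared by exactly two different copies of $\m U$. Summing over all indices shared by two tensors gives a tensor whose Frobenius norm is at most the product of their norms, by Cauchy--Schwarz. Merging the copies one at a time, we obtain
\begin{equation}\label{eq:beta}
|\beta_\pi|\le\|\m U\|_\F^{2q}=R^q .
\end{equation}
The numbers $\alpha_\pi$ do not depend on $\m U$ or on the $I_p$. In the case $I_1=\dots=I_P=R=1$ and $\m U=1$, every $\beta_\pi$ equals $1$ and $\m B$ is distributed as $\m N^\top\m N$. Hence
\begin{equation}\label{eq:alpha}
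\sum_\pi\alpha_\pi=\nu_1^q .
\end{equation}
If $\m S$ has nonnegative moments, then every $\alpha_\pi$ is nonnegative. In that case \eqref{eq:beta} and \eqref{eq:alpha} bound \eqref{eq:wick} by $(R\nu_1)^q$.

For general $\m S$, fix $\pi$. For each $p\ge2$, draw an independent standard Gaussian vector for each pair of $\pi_p$, and assign it to both positions in the pair. Form $\m N_t$ in the same way as $\m N$, using the vectors assigned to position $t$. Then
\[
\alpha_\pi=\Eb\tr\bigl(\m N_1^\top\m N_2\cdots\m N_{2q-1}^\top\m N_{2q}\bigr).
\]
Each $\m N_t$ is distributed as $\m N$, so H\"older's inequality gives $|\alpha_\pi|\le\nu_1^q$. There are $((2q-1)!!)^{P-1}\le q^{q(P-1)}$ choices of $\pi$. Thus \eqref{eq:wick} is at most $(q^{P-1}R\nu_1)^q$.
\end{proof}

We can now prove our main result. Its first hypothesis says that the columns of $\m S$ have average squared length close to one. Its second is an upper bound on one fiber matrix per mode.

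\begin{theorem}\label{thm:ose}
Let $\Psibf=\m S\Phibf$ be a mixed sketch. Let $A\ge1$, let $L$ be a positive integer, let $q\ge\ln(L/\delta)$ be an even integer, and define $\gamma$ by \eqref{eq:gamma}. Suppose that
\begin{enumerate}
\item[(a)] $\bigl\|\,\|\m S\|_\F^2/\tilde K-1\bigr\|_{L_q}\le\varepsilon/6$, and
\item[(b)] for each $p\in[P]$, a fiber matrix $\m Y$ in mode $p$ with $L$ columns satisfies $\|\m Y^\top\Psibf^\top\Psibf\m Y\|_{L_q}\le A$.
\end{enumerate}
There is an absolute constant $C_0$ such that, if
\begin{equation}\label{eq:L}
L\ge C_0\,A\,\gamma\,P\,q^2R\,\varepsilon^{-2},
\end{equation}
then every $\m U\in\Rb^{\tilde I\times R}$ with orthonormal columns satisfies
\begin{equation}\label{eq:conclusion}
\|\m U^\top\Psibf^\top\Psibf\m U-\m I\|_{L_q}\le\varepsilon/3 .
\end{equation}
In particular, $\Psibf$ is an $(\varepsilon,\delta)$ oblivious subspace embedding for arbitrary $\tilde I\times R$ matrices.
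\end{theorem}
\begin{proof}
We first bound $\nu_p$. Write $\m N=\m N^{(p)}$. The matrix $\Psibf\m Y$ in (b) is distributed as $\m N\m H$, where $\m H$ is an independent $K_p\times L$ standard Gaussian matrix. Let $\m v$ be a leading right singular vector of $\m N$. Then $\|\m N\m H\|_2^2$ is at least $\|\m N\|_2^2\|\m v^\top\m H\|_2^2$, and it is also at least $\|\m N\m H_{:1}\|_2^2$. Given $\m N$, these two quantities have means $L\|\m N\|_2^2$ and $\|\m N\|_\F^2$. Jensen's inequality and (b) give
\[
\bigl\|\,\|\m N\|_2^2\bigr\|_{L_q}\le A/L,\qquad\bigl\|\,\|\m N\|_\F^2\bigr\|_{L_q}\le A .
\]
By H\"older's inequality, $\nu_p^q\le\Eb\,\|\m N\|_2^{2q-2}\|\m N\|_\F^2\le(A/L)^{q-1}A$. Since $L^{1/q}\le e$, we get $\nu_p\le eA/L$. Lemma~\ref{lem:key} now shows that
\begin{equation}\label{eq:theta}
\sch{\m B^{(p)}}_q,\ \sch{\tilde{\m B}^{(p)}}_q\le\theta,\qquad\text{where }\theta=e\gamma AR/L .
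\end{equation}

Put $\m Z=\m X^\top\m X$. Then $\Eb[\m Z\mid\m S]=\|\m M\|_\F^2\,\m I$. Let
\[
\Delta=\bigl\|\m Z-\|\m M\|_\F^2\,\m I\bigr\|_{L_q},\qquad z=\|\m Z\|_{L_q}.
\]
By (a), both are finite and $z\le\Delta+2$. The derivative of $\m Z$ with respect to $\m G^{(p)}_a$ is $\m X^\top\m X_a^{(p)}$ plus its transpose. Apply Lemma~\ref{lem:tools}(i) conditionally on $\m S$, and then Lemma~\ref{lem:tools}(ii). With independent standard normal variables $g'_{p,a}$, this gives
\begin{equation}\label{eq:first}
\begin{aligned}
\Delta&\le\pi\,\sch{\textstyle\sum_{p,a}g'_{p,a}\m X^\top\m X^{(p)}_a}_q\\
&\le C\sqrt q\,\Bigl(\sum_{p=1}^P\bigl(\sch{\row_a(\m X^\top\m X_a^{(p)})}_q^2+\sch{\col_a(\m X^\top\m X_a^{(p)})}_q^2\bigr)\Bigr)^{1/2}.
\end{aligned}
\end{equation}
To separate the modes we used $\sch{\row_p(\m A_p)}_q^2=\sch{\sum_p\m A_p\m A_p^\top}_{q/2}\le\sum_p\sch{\m A_p}_q^2$, and the same bound for columns.

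Fix $p$ and drop the superscript. Expand $\m X$ by \eqref{eq:linear} and apply Lemma~\ref{lem:tools}(ii) again, now with respect to $\m G^{(p)}$. Each of the two norms in the $p$th term of \eqref{eq:first} is at most
\[
C\sqrt q\,\bigl(\sch{\m B}_q+\sch{\tilde{\m B}}_q+\sch{\row_{a,b}(\m X_b^\top\m X_a)}_q+\sch{\col_{a,b}(\m X_b^\top\m X_a)}_q\bigr).
\]
The last two matrices have the same singular values, since $(\m X_b^\top\m X_a)^\top=\m X_a^\top\m X_b$. Their common $R\times R$ Gram matrix satisfies
\[
\sum_b\m X_b^\top\Bigl(\sum_a\m X_a\m X_a^\top\Bigr)\m X_b\preceq\|\m B\|_2\sum_b\m X_b^\top\m X_b=\|\m B\|_2\;\Eb_{\m G^{(p)}}\m Z ,
\]
because $\m B=\row_a(\m X_a)^\top\row_a(\m X_a)$. We have $R^{1/q}\le L^{1/q}\le e$. By Cauchy--Schwarz, Jensen's inequality and \eqref{eq:theta}, each of these two matrices has $\sch{\cdot}_q$ norm at most $e\sqrt{\theta z}$. Returning to \eqref{eq:first}, we find
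\[
\Delta\le Cq\sqrt P\,\bigl(\sqrt{\theta z}+\theta\bigr).
\]
Condition \eqref{eq:L} gives $q^2P\theta\le e\varepsilon^2/C_0$. For $C_0\ge e$ it follows that $\theta\le1$ and
\[
\Delta\le CC_0^{-1/2}\varepsilon(\sqrt z+1)\le CC_0^{-1/2}\varepsilon(\Delta+3).
\]
Hence $\Delta\le\varepsilon/6$ when $C_0$ is large enough. Together with (a), this proves \eqref{eq:conclusion}. Finally, Markov's inequality gives $\Pb(\|\m Z-\m I\|_2>\varepsilon)\le3^{-q}\le\delta$.
\end{proof}

Hypothesis (b) is also necessary: if \eqref{eq:conclusion} holds for $R$ columns, then (b) holds with $L=R$ and $A=2$. Consider a normalized mixed sketch with nonnegative moments, at constant accuracy. The largest dimension for which it satisfies \eqref{eq:conclusion} is then determined, within a factor $O(Pq^2)$, by its norm on the $P$ fiber matrices.

So far the hypotheses concern the mixed sketch. They can instead be checked on $\m S$ alone, in which case they are restricted guarantees of the kind considered in \cite{malik}.

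\begin{corollary}\label{cor:box}
Let $\m S\in\Rb^{J\times\tilde K}$ be any random matrix.
\begin{enumerate}
\item[(i)] Suppose that $\m S$ is a $\JLT(\varepsilon,\delta,2)$ on Kronecker vectors and that $K_p\ge CP\varepsilon^{-2}\ln(2/\delta)$ for all $p$. Then $\m S\Phibf$ is a $\JLT(6\varepsilon,\,2\cdot9^PN^2\sqrt\delta,\,N)$ on $\Rb^{\tilde I}$.
\item[(ii)] Suppose that $K_p\ge L$ for all $p$. Theorem~\ref{thm:ose} remains true, with a larger $C_0$, if (a) and (b) are replaced by
\[
\bigl\|\,\|\m S\m y\|_2^2-1\bigr\|_{L_q}\le\varepsilon/6,\qquad\|\m Y^\top\m S^\top\m S\m Y\|_{L_q}\le A
\]
for all unit Kronecker vectors $\m y$ and all fiber matrices $\m Y$ with $L$ columns.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) If $\m y$ is a unit Kronecker vector, then $\Phibf\m y$ is a Kronecker vector independent of $\m S$. By Lemma~\ref{lem:chi}, the hypothesis of Theorem~\ref{thm:jlt} holds with $3\varepsilon$ and $2\delta$. The proof of that theorem does not require these numbers to be less than one.

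(ii) Averaging the first condition over the standard basis gives (a). Let $\m Y$ be a fiber matrix in mode $p$ with factor $\m V$. Then $\Phibf\m Y=\m Y'\m W$, where $\m Y'$ is a fiber matrix with $L$ columns and $(\m Y',\m W)$ is independent of $\m S$. Moreover, $\|\m W\|_2^2=\xi\,\|\m G^{(p)}\m V\|_2^2/K_p$, where $\xi$ is an independent product of $P-1$ normalized chi-squared variables. By \eqref{eq:L}, every $K_{p'}\ge L\ge Pq$. Lemma~\ref{lem:chi} gives $\|\xi\|_{L_q}\le e$. The squared norm of a $K_p\times L$ standard Gaussian matrix has $L_q$ norm at most $C(K_p+L+q)\le CK_p$. Conditioning on $\Phibf$ therefore gives (b) with $CA$ in place of $A$.
\end{proof}

The KFJLT mixes with fast orthogonal matrices, and it is natural to ask for the same here. A \emph{random plane rotation} chooses two coordinates uniformly and rotates them through a uniform angle. For a mixing matrix $\m O$ independent of $\m S$, and a fixed $\m U$ with $R$ orthonormal columns, write
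\[
E_q(\m O)=\|\m U^\top\m O^\top\m S^\top\m S\m O\m U-\m I\|_{L_q}.
\]

\begin{theorem}\label{thm:fast}
Suppose that $K_p\ge16PI_p$ for all $p$.
\begin{enumerate}
\item[(i)] Let $\m O=\bigotimes_p\m O^{(p)}$, where the $\m O^{(p)}\in\Rb^{K_p\times I_p}$ are independent and uniformly distributed among matrices with orthonormal columns. Then $E_q(\m O)\le2E_q(\Phibf)$ for all $q\ge1$.
\item[(ii)] Let $q\ge\max\{2,\ln R\}$ be even, let $\eta\in(0,1)$, and suppose that $\|\,\|\m S\|_\F^2\|_{L_q}\le2\tilde K$. Let $\hat{\m O}=\bigotimes_p\hat{\m O}^{(p)}$, where $\hat{\m O}^{(p)}$ pads with zeros to length $K_p$ and then applies $T_p\ge CK_pq\ln(\tilde K/\eta)$ random plane rotations, all independent. Then $E_q(\hat{\m O})\le2eE_q(\Phibf)+\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We replace one Gaussian factor at a time. By the singular value decomposition and rotation invariance, $K_p^{-1/2}\m G^{(p)}$ is distributed as $\sum_iw_i\m a_i\m v_i^\top$. Here $(\m a_i)$ and $(\m v_i)$ are uniform orthonormal frames, $(w_i)$ is exchangeable and nonnegative with $\Eb w_i^2=1$, and the three families are independent. The matrix $\sum_i\m a_i\m v_i^\top$ is distributed as $\m O^{(p)}$.

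Before the replacement, the error matrix has the form $\sum_{i,j}w_iw_j\m C_{ij}-\m I$. The matrix $\m C_{ij}$ is bilinear in $\m a_i\m v_i^\top$ and $\m a_j\m v_j^\top$ and does not involve $(w_i)$. Let $E$ be the $L_q$ norm of this error. After the replacement, the error is $\m D+\m D'$, where
\[
\m D=\sum_i\m C_{ii}-\m I,\qquad\m D'=\sum_{i\ne j}\m C_{ij}.
\]
Let $\lambda=\Eb w_1w_2$, with $\lambda=1$ if $I_p=1$. Averaging over $(w_i)$ gives $\|\m D+\lambda\m D'\|_{L_q}\le E$. Multiplying the $\m a_i$ by independent random signs preserves their distribution, fixes $\m D$, and makes $\m D'$ average to zero. Hence $\|\m D\|_{L_q}\le E$ as well. For $I_p\ge2$,
\[
0\le1-\lambda=\tfrac12\Eb(w_1-w_2)^2\le2\Eb(w_1-1)^2\le2\Eb(w_1^2-1)^2=\frac{2(I_p+1)}{K_p}\le\frac1{4P}.
\]
Since $\m D+\m D'=\lambda^{-1}(\m D+\lambda\m D')-(\lambda^{-1}-1)\m D$, the replacement increases the error by a factor at most $2/\lambda-1\le e^{2/(3P)}$. All $P$ replacements cost at most $e^{2/3}<2$.

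(ii) Regard $\m O^{(p)}$ and $\hat{\m O}^{(p)}$ as elements of $SO(K_p)$ acting on the padded $\m U$, the former being uniform. The averaging operator of one random plane rotation on $L^2(SO(K))$ is positive semidefinite and has spectral gap $(K+2)/(2K(K-1))\ge1/(2K)$ \cite{maslen}. Every irreducible representation occurs in $L^2(SO(K))$, so for all $k$,
\[
\bigl\|\Eb(\hat{\m O}^{(p)})^{\otimes2k}-\Eb(\m O^{(p)})^{\otimes2k}\bigr\|_2\le e^{-T_p/(2K_p)}.
\]
Both expectations are contractions, so these errors add over the modes.

Let $\m Z$ and $\hat{\m Z}$ be the Gram matrices of $\m S\m O\m U$ and $\m S\hat{\m O}\m U$. For $k\ge1$ we can write $\tr\m Z^k=\m s^\top\m O^{\otimes2k}\m u$, where $\m s$ depends only on $\m S$ and $\m u$ only on $\m U$, with $\|\m s\|_2\le\|\m S\|_\F^{2k}$ and $\|\m u\|_2\le R^k$. The same formula holds with hats. By the binomial theorem,
\[
\bigl|\Eb\tr(\hat{\m Z}-\m I)^q-\Eb\tr(\m Z-\m I)^q\bigr|\le(1+2R\tilde K)^q\sum_pe^{-T_p/(2K_p)}\le\eta^q ,
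\]
where we used $R,P\le\tilde K$. Thus $E_q(\hat{\m O})^q\le R\,E_q(\m O)^q+\eta^q$, and (i) completes the proof.
\end{proof}

Consequently, for normalized $\m S$ and $K_p\ge16PI_p$, the moment bounds from Theorems~\ref{thm:convex} and~\ref{thm:ose} hold up to constants for a mixing step which costs $O(\sum_pK_pq\ln(\tilde K/\varepsilon))$ operations per Kronecker vector.

\section{Examples}

\subsection{Example 1: Comparing Sketches with Independent Rows}

The TRP performed poorly in the synthetic experiments of \cite{malik}, whose authors asked for a broader comparison of sketches. Theorem~\ref{thm:convex} gives an exact comparison within one natural family.

\begin{corollary}
Let $\Psibf$ have $J$ independent rows of the form $J^{-1/2}\m s_j^\top\bigotimes_p\m G_j^{(p)}$, where each $\m s_j$ is a fixed unit vector and the $\m G_j^{(p)}$ are independent standard Gaussian matrices. Let $\Psibf_{\mathrm G}$ be the unstructured Gaussian sketch and $\Psibf_{\mathrm{TRP}}$ the Gaussian TRP, both with $J$ rows. For every $\m x$ and every convex $f\ge0$,
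\[
\Eb f(\|\Psibf_{\mathrm G}\m x\|_2^2)\le\Eb f(\|\Psibf\m x\|_2^2)\le\Eb f(\|\Psibf_{\mathrm{TRP}}\m x\|_2^2).
\]
\end{corollary}
\begin{proof}
Translates of $f$ are convex, so we may condition on the other rows and replace one row at a time. For the upper bound, transpose the $j$th entry of $\Psibf\m x$. This exchanges the roles of $\m s_j$ and $\m x$. Theorem~\ref{thm:convex} then lets us replace $\m s_j$ by a Kronecker vector, which gives a row of the TRP. For the lower bound, condition on $\m G_j^{(2)},\dots,\m G_j^{(P)}$. The entry is distributed as $\sigma h$, where $h$ is standard normal and independent of $\sigma$, and $\Eb\sigma^2=\|\m x\|_2^2/J$. Apply Jensen's inequality to $\sigma^2$.
\end{proof}

This family contains the CP and tensor-train projections of \cite{rakhshan}.

\subsection{Example 2: A Tree of KFJLTs}\label{sec:tree}

Let $K$ be a power of two, let $P\ge2$, and take a binary tree with $P$ leaves and height $h=\lceil\log_2P\rceil$. At each internal node, apply an independent order-two KFJLT $\m T\in\Rb^{K\times K^2}$ to the Kronecker product of the two incoming vectors. Each row of $\m T$ is $K^{-1/2}$ times the Kronecker product of uniformly sampled rows of $\m H\m D^{(1)}$ and $\m H\m D^{(2)}$. Here $\m H$ is the $\pm1$ Walsh--Hadamard matrix and $\m D^{(1)},\m D^{(2)}$ are diagonal matrices of random signs. This is the construction of \cite{ahle}. The resulting matrix $\m S\in\Rb^{K\times K^P}$ has nonnegative moments.

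\begin{corollary}\label{cor:tree}
If $q\ge\ln(K/\delta)$ is even and $K\ge CPh^2q^5R\varepsilon^{-2}$, then $\m S\Phibf$ is an $(\varepsilon,\delta)$ oblivious subspace embedding for arbitrary $\tilde I\times R$ matrices.
\end{corollary}
\begin{proof}
Consider one node and an order-two fiber matrix $\m Y$ with $\ell\le K/q^3$ columns. Let $\m a_j^\top$ be the rows of $\sqrt K\,\m T\m Y$. Khintchine's inequality in each of the two modes gives $\|\,\|\m a_j\|_2^2\|_{L_q}\le4q^2\ell$. Since $K^{1/q}\le e$, we have the coherence bound
\[
\mu=K^{-1}\bigl\|\max_j\|\m a_j\|_2^2\bigr\|_{L_q}\le4eq^2\ell/K .
\]
Given the signs, the $\m a_j$ are independent and $\Eb\m a_j\m a_j^\top=\m I$. Put $E=\|\m Y^\top\m T^\top\m T\m Y-\m I\|_{L_q}$. As in Rudelson's sampling argument \cite{rudelson}, symmetrization and Lemma~\ref{lem:tools}(ii) give $E\le C\sqrt{q\mu(1+E)}$. Therefore
\begin{equation}\label{eq:node}
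E\le C\sqrt{q^3\ell/K}.
\end{equation}

Now apply the tree to a unit Kronecker vector $\m y$, revealing children before parents. Each node receives a Kronecker vector and multiplies its squared length by a factor $\xi_v$, which we set to $1$ if the input is zero. Given the earlier nodes, $\xi_v$ has mean one, and $\|\xi_v-1\|_{L_q}\le\eta=C\sqrt{q^3/K}$ by \eqref{eq:node}. Repeated use of Lemma~\ref{lem:tools}(iv) yields
\[
\bigl\|\,\|\m S\m y\|_2^2-1\bigr\|_{L_q}^2\le(1+q\eta^2)^P-1\le(\varepsilon/6)^2 .
\]

Next let $\m Y$ be a fiber matrix with $L=\lfloor cK/(h^2q^3)\rfloor$ columns. Only the nodes on one path to the root receive more than one column. The input to such a node is a fiber matrix times an $L\times L$ matrix. By \eqref{eq:node}, the node multiplies the squared spectral norm by a factor of conditional $L_q$ norm at most $1+1/h$. Every other node contributes a factor of conditional $L_q$ norm at most $(1+q\eta^2)^{1/2}$. Hence $\|\m Y^\top\m S^\top\m S\m Y\|_{L_q}\le2e$, and Corollary~\ref{cor:box}(ii) applies with $\gamma=1$.
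\end{proof}

The proof never applies a node to an unstructured input. The width is $\tilde O(PR/\varepsilon^2)$, compared with $\tilde O(P^4R/\varepsilon^2)$ in \cite[Theorem~3]{ahle}. That theorem uses sparse matrices at the leaves, whereas ours are dense.

\subsection{Example 3: Limits of the Reduction}\label{sec:limits}

The factor $9^P$ in Theorem~\ref{thm:jlt} cannot be made subexponential. Take the $K_p$ very large, and let $\m S$ be the identity with the extra row $(3/2)^{P/2}\tilde K^{1/2}\m e_1^\top$. On a unit Kronecker vector, the extra coordinate has mean absolute value $(3/\pi)^{P/2}$. The failure probability on such vectors is therefore $O(\varepsilon^{-1/2}(3/\pi)^{P/2})$. On the unit vector $I^{-1/2}\sum_{i=1}^I\m e_i^{\otimes P}$, the extra coordinate converges in distribution as $I\to\infty$ to a normal variable of variance $(3/2)^P$. For large $P$, the sketch fails on this vector with probability close to one.

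Neither $P$ nor $R$ can be dropped from \eqref{eq:L}. Take $\m S=\m I$ and $K_p=K\ge Pq$. Then (a) holds, and (b) holds with $L=K$ and $A\le C$. On a unit Kronecker vector the squared length has variance $(1+2/K)^P-1\ge2P/K$. On a fiber matrix with $R$ columns the error is at least of order $\sqrt{R/K}$. So \eqref{eq:conclusion} requires $L\ge c(P+R)\varepsilon^{-2}$.

\section{Conclusion}

We have shown that, once the modes are mixed, a tensor sketch can be analyzed on Kronecker inputs alone. For single vectors the reduction is exact and holds for every sketch. For subspaces it reduces a two-sided guarantee on all matrices to a one-sided bound on $P$ Khatri--Rao matrices. For sketches with nonnegative moments, it does so with no exponential loss in the order. Guarantees of the restricted kind studied by Malik and Becker therefore imply general ones.

Our results leave three questions open. The first is whether the factor $q^{P-1}$ is needed for sketches without nonnegative moments. The second is whether the product $PR$ in \eqref{eq:L} can be improved in this generality. The third is whether a few rounds of randomized Hadamard transforms can serve as the mixing step in place of plane rotations.

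\end{document}
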